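# A Short Analysis of Greedy Algorithms for Ex-Ante Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker, Kodric and Vinci (2026) maximize a concave aggregate $g$ of $n$ expected valuations over distributions on feasible sets. Their main theorem gives a $(1-1/e-\varepsilon)$-approximation for submodular valuations under a cardinality constraint. We prove it by one coordinatewise comparison of vectors per iteration. Sampling errors cancel before $g$ is applied, so the stability analysis of the greedy subproblem disappears, together with the assumption that $g$ is Lipschitz. The same recurrence proves their other two theorems with better factors. For general constraints with a $\gamma$-approximate oracle we obtain $\gamma-\varepsilon$ in place of $1-e^{-\gamma}-\varepsilon$, without a continuous process. For item assignment we obtain $1-1/e-\varepsilon$ in place of $1/2-\varepsilon$.

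## 1 Introduction

When one decision affects many agents, every feasible choice may leave somebody with nothing. An information campaign with few seed nodes, for instance, cannot reach every part of a fragmented social network. A lottery over seed sets can still give everyone a reasonable chance of being reached (Becker et al. 2022). *Ex-ante fairness* judges such a lottery by the expected utilities it provides.

**The Framework for Ex-Ante Maximization.** We work in the model of Becker, Kodric and Vinci (2026), henceforth BKV. It consists of a universe $U$ of $m$ elements, a family $\mathcal S\subseteq 2^U$ of feasible sets, and non-negative monotone set functions $\mathbf f=(f_1,\dots,f_n)$. The aggregation function $g:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ is concave and non-decreasing, with $g(\mathbf 0)=0$. Writing $\Pi$ for the set of distributions on $\mathcal S$, the task is to approximate

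$$\mathrm{opt}:=\max\{g(\mathbb E_{S\sim\mathbf p}[\mathbf f(S)]):\mathbf p\in\Pi\}.\tag{1}$$

BKV state an approximation theorem for each of three settings. We regard the first, their Theorem 3.1, as the main one. Its proof here consists of Section 3 and the preliminaries at the end of Section 2. Sections 4 and 5 treat the other two theorems, under the same numbers as in BKV.

## 2 Settings, Contribution and Techniques

All three proofs show that an iteration is about as good as moving the vector of expected utilities a fixed fraction of the way to one target vector. Table 1 lists the results. Our comparisons refer to the published paper of BKV. It defers most proofs to a full version, which we have not seen.

| Setting | Factor in BKV | Factor here | Regularity of $g$ in BKV | Regularity here |
|---|---|---|---|---|
| 1 | $1-1/e-\varepsilon$ | $1-1/e-\varepsilon$ | Lipschitz | none |
| 2 | $1-e^{-\gamma}-\varepsilon$ | $\gamma-\varepsilon$ | Lipschitz gradient away from the boundary | the same |
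| 3 | $1/2-\varepsilon$ | $1-1/e-\varepsilon$ | Lipschitz away from the boundary | none |

*Table 1: Approximation factors and additional assumptions on $g$.*

**Setting 1.** The $f_i$ are submodular and $\mathcal S=\{S:|S|\le k\}$, where $1\le k\le m$. A *mixing oracle* receives vectors $\mathbf m_1,\dots,\mathbf m_d\in\mathbb R^n_{\ge0}$ and solves

$$\max\Big\{g\Big(\sum\nolimits_{j}x_j\mathbf m_j\Big):\mathbf x\ge\mathbf 0,\ \|\mathbf x\|_1=1\Big\}\tag{2}$$

up to an additive error, which we call its accuracy. In this setting $d=m$.

BKV combine a progress lemma, a concentration lemma, and a stability lemma. The last one shows that a near-maximizer of the sampled subproblem nearly maximizes the true subproblem, and it is where Lipschitz continuity enters.

We never compare the optima of these two subproblems. We *underestimate* all expectations, so that the true outcome dominates what the oracle sees. We also compare with a nearly optimal lottery that gives each agent a small *surplus*, which pays for the underestimation in every coordinate. Only monotonicity and concavity of $g$ are then needed.

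The algorithm is that of BKV, and the greedy recurrence is that of Nemhauser, Wolsey and Fisher (1978). Using the scaled marginals of an optimum as a witness for all agents at once is also known. See Spaeh and Miyauchi (2025, Lemma 4.1) and, in continuous form, Chekuri, Vondrák and Zenklusen (2009). The surplus adapts a device of BKV (their footnote 3), who mix a good set for each agent into the algorithm's solution to keep it where $g$ is regular. We mix these sets into the benchmark instead.

**Setting 2.** The family $\mathcal S$ is arbitrary. For any weights $\mathbf c\ge\mathbf 0$, an oracle returns a multiplicative $\gamma$-approximate solution of

$$\max\{\mathbf c\cdot\mathbf f(S):S\in\mathcal S\}.\tag{3}$$

BKV define a continuous process, show that it has a solution, integrate a differential inequality, and discretize. We take discrete steps of the method of Frank and Wolfe (1956) and use one Taylor estimate. Related discrete analyses appear in Bian et al. (2017) and Mitra, Feldman and Karbasi (2021). That lotteries can inherit the factor of a weighted-sum oracle is known from ellipsoid-based reductions in mechanism design (Cai, Daskalakis and Weinberg 2013) and for leximin fairness (Hartman et al. 2025).

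**Setting 3.** Here $M$ items are divided among $n$ agents with submodular valuations, and the mixing oracle is available with $d=n$. We repeat the argument of Setting 1 with prices on the items. The prices follow multiplicative weights, as in submodular maximization under packing constraints (Azar and Gamzu 2012; Chekuri, Jayram and Vondrák 2015), with a uniform floor as in Auer et al. (2002).

The factor $1-1/e$ was known for the sum (Vondrák 2008), the minimum (Kawase and Sumita 2020) and leximin (Hartman et al. 2025). We obtain it for every $g$, with items assigned independently as BKV's theorem requires. It matches the hardness bound that they state.

**Some Preliminaries.** Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ is the $i$-th unit vector. For a monotone submodular $f$ and any sets $R,O$, adding the elements of $O$ to $R$ one at a time gives

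$$\sum_{j\in O}\big(f(R\cup j)-f(R)\big)\ge f(R\cup O)-f(R)\ge f(O)-f(R).\tag{4}$$

A *$\Delta$-underestimate* of $a\ge0$ is a number $\bar a\ge0$ with $a-\Delta\le\bar a\le a$. For vectors, we require this in each coordinate. If $a$ is the mean of a random variable with values in $[0,\Phi]$, we average $N$ fresh samples, subtract $\Delta/2$, and replace a negative result by $0$. By the inequality of Hoeffding (1963), the average is within $\Delta/2$ of $a$ except with probability $2\exp(-N\Delta^2/(2\Phi^2))$. When it is, the result is a $\Delta$-underestimate.

A failure probability $\rho$ thus costs $O(\Phi^2\Delta^{-2}\log(2/\rho))$ samples. As usual, an oracle that succeeds *with high probability* can be run in polynomial time with any prescribed inverse-polynomial failure probability. Our algorithms use a polynomial number $K$ of estimates and oracle calls, with $\Phi/\Delta$ polynomial. To obtain an overall failure probability $\mu^{-\alpha}$, we allow $\mu^{-\alpha}/K$ for each and take a union bound. The proofs below therefore assume that all estimates and calls succeed.

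**Assumptions on the Input.** The $f_i$ are given by value oracles, and running times count arithmetic operations. We use the following part of BKV's standing assumptions.

1. Each agent $i$ has a set $S_i\in\mathcal S$ with $f_i(S_i)\ge1$. All values $f_i(S)$ with $S\in\mathcal S$ are at most $\Phi=\mathrm{poly}(n,m)$.
2. For all $\mathbf x\ge\mathbf 0$, we have $g(\mathbf x)\ge\min_i x_i$.

Let $\mathbf v^*$ be the vector of expected utilities of an optimal distribution.

**Claim 2.1.** *For each $\eta\in[0,1]$ there is a random feasible set $O$ with*

$$\mathbb E[\mathbf f(O)]\ge(1-\eta)\mathbf v^*+\frac\eta n\mathbf 1.\tag{5}$$

*Moreover, $\mathrm{opt}\ge1/n$, and $g(\lambda\mathbf v^*)\ge\lambda\cdot\mathrm{opt}$ for all $\lambda\in[0,1]$.*

*Proof.* With probability $1-\eta$, draw $O$ from the optimal distribution. Otherwise let $O=S_i$ for a uniformly random $i$. This gives (5). The case $\eta=1$ and Assumption 2 give $\mathrm{opt}\ge1/n$. The last assertion follows from concavity and $g(\mathbf 0)=0$. □

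**Lemma 2.2.** *Let $h\in(0,1]$, $\delta\ge0$ and $\mathbf u,\mathbf v^0,\dots,\mathbf v^T\in\mathbb R^n_{\ge0}$. If*

$$g(\mathbf v^t)\ge g\big((1-h)\mathbf v^{t-1}+h\mathbf u\big)-h\delta\quad\text{for all }t\in[T],\tag{6}$$

*then $g(\mathbf v^T)\ge(1-(1-h)^T)\,(g(\mathbf u)-\delta)$.*

*Proof.* Put $D_t:=g(\mathbf u)-\delta-g(\mathbf v^t)$. Concavity turns (6) into $D_t\le(1-h)D_{t-1}$, and $D_0\le g(\mathbf u)-\delta$. □

## 3 Probabilistic Greedy for Setting 1

Given probability vectors $\mathbf x^1,\dots,\mathbf x^t$ on $U$, let $R^t$ be the random set formed by one independent draw from each. Let $R^0=\emptyset$.

**Theorem 3.1.** *Let $\varepsilon>0$, $\alpha\in\mathbb N$ and $\mu=\max\{n,m\}$. Suppose that the mixing oracle achieves accuracy $\varepsilon/(nk)$ with high probability in time $\mathrm{poly}(n,m,\varepsilon^{-1})$. Then Algorithm 1 runs in time $\mathrm{poly}(n,m,\varepsilon^{-1})$, and with probability at least $1-\mu^{-\alpha}$ its output satisfies*

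$$g(\mathbb E[\mathbf f(R^k)])\ge\Big(1-\frac1e-\varepsilon\Big)\cdot\mathrm{opt}.$$

### 3.1 Algorithm

We run the probabilistic greedy algorithm of BKV on underestimates.

> **Algorithm 1: probabilistic greedy**
>
> Let $\Delta:=\varepsilon/(2nk)$. For $t=1,\dots,k$:
>
> 1. For each $j\in U$, compute a $\Delta$-underestimate $\mathbf m_j$ of $\mathbf a_j:=\mathbb E[\mathbf f(R^{t-1}\cup j)]$.
> 2. Let $\mathbf x^t$ be the oracle's answer on $(\mathbf m_j)_{j\in U}$.
>
> Return $\mathbf x^1,\dots,\mathbf x^k$.

The sets $R^{t-1}\cup j$ are feasible, so all sampled values lie in $[0,\Phi]$. The bounds on time and failure probability follow from the preliminaries.

### 3.2 Approximation Guarantee

*Proof of Theorem 3.1.* We may assume $\varepsilon<2/3$, since the bound is trivial otherwise. Put $h:=1/k$, $\eta:=\varepsilon/2$, $\delta:=\varepsilon/n$ and $\mathbf u:=(1-\eta)\mathbf v^*$. Then $\Delta=h\eta/n$, and the oracle has accuracy $h\delta$.

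Take $O$ from Claim 2.1. Since $\mathbb E|O|\le k$, there is a probability vector $\mathbf y$ with $y_j\ge h\Pr[j\in O]$ for all $j$.

Let $\mathbf v^t:=\mathbb E[\mathbf f(R^t)]$. Fix an iteration $t$ and write $\mathbf v:=\mathbf v^{t-1}$. Using first $\mathbf a_j\ge\mathbf v$, then (4) averaged over $R^{t-1}$ and $O$, and then (5), we get

$$\begin{aligned}
\sum_j y_j\mathbf a_j&\ge\mathbf v+h\,\mathbb E\Big[\sum_{j\in O}(\mathbf a_j-\mathbf v)\Big]\\
&\ge(1-h)\mathbf v+h\,\mathbb E[\mathbf f(O)]\ \ge\ (1-h)\mathbf v+h\mathbf u+\Delta\mathbf 1.
\end{aligned}$$

Now $\mathbf v^t=\sum_jx^t_j\mathbf a_j$ and $\mathbf a_j-\Delta\mathbf 1\le\mathbf m_j\le\mathbf a_j$. Monotonicity of $g$ and the oracle's guarantee therefore give

$$g(\mathbf v^t)\ge g\Big(\sum_jx^t_j\mathbf m_j\Big)\ge g\Big(\sum_jy_j\mathbf m_j\Big)-h\delta\ge g\big((1-h)\mathbf v+h\mathbf u\big)-h\delta.$$

This is (6). By Claim 2.1, $g(\mathbf u)-\delta\ge(1-3\varepsilon/2)\,\mathrm{opt}$. Since $(1-1/k)^k\le1/e$ and $\frac32(1-1/e)<1$, Lemma 2.2 yields

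$$g(\mathbf v^k)\ge(1-1/e)(1-3\varepsilon/2)\,\mathrm{opt}\ge(1-1/e-\varepsilon)\,\mathrm{opt}.\qquad\square$$

**Remark 3.2.** The pseudocode of BKV allows any $\mathbf x^t$ that maximizes $g(\sum_jx_j\mathbf a_j)$ up to $h\delta$. The proof covers every such choice, by taking $\mathbf m_j=\mathbf a_j$. If $g$ is $L$-Lipschitz in the 1-norm, as they assume, Algorithm 1 meets that specification literally when run with $\Delta\le h\delta/(2Ln)$ and oracle accuracy $h\delta/2$.

The only constraint on the size of $O$ that we used is $\mathbb E|O|\le k$. So the guarantee also holds against lotteries that meet the budget only in expectation, as BKV observe.

## 4 Frank–Wolfe Steps for Setting 2

As in BKV, we can evaluate $\nabla g$ at positive vectors. For each $\xi\in(0,1]$ there is a bound $L(\xi)=\mathrm{poly}(\xi^{-1},n,m)$, which we take to be at least $1$, such that

$$\|\nabla g(\mathbf y)-\nabla g(\mathbf y')\|_1\le L(\xi)\,\|\mathbf y-\mathbf y'\|_1\quad\text{for }\mathbf y,\mathbf y'\ge\xi\mathbf 1.\tag{7}$$

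BKV require this only for $\mathbf y\le\mathbf y'$. The general case follows by passing through the coordinatewise minimum of $\mathbf y$ and $\mathbf y'$.

**Theorem 4.1.** *Let $0<\varepsilon<\gamma\le1$, and suppose that a $\gamma$-approximate oracle for (3) is given. Algorithm 2 makes $\mathrm{poly}(n,m,\varepsilon^{-1})$ steps, with one oracle call each, and returns $\mathbf p\in\Pi$ with*

$$g(\mathbb E_{S\sim\mathbf p}[\mathbf f(S)])\ge(\gamma-\varepsilon)\cdot\mathrm{opt}\ge(1-e^{-\gamma}-\varepsilon)\cdot\mathrm{opt}.$$

For $\varepsilon\ge\gamma$, any feasible set satisfies these bounds. Below, $\mathbb 1_S$ denotes the point mass at $S$.

> **Algorithm 2: Frank–Wolfe steps**
>
> Let $\xi:=\varepsilon^2/(4n)$, $\delta:=\varepsilon/(2n)$ and $h:=\delta/(nL(\xi)\Phi^2)$. Let $T$ be the least integer with $(1-h)^T\le\varepsilon/2$.
>
> 1. Call the oracle with weights $\mathbf e_1,\dots,\mathbf e_n$. Let $\mathbf p$ be the average of the point masses at the $n$ answers.
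> 2. For $t=1,\dots,T$, call the oracle with weights $\nabla g(\mathbb E_{S\sim\mathbf p}[\mathbf f(S)])$ to obtain $S^t$, and set $\mathbf p\leftarrow(1-h)\mathbf p+h\mathbb 1_{S^t}$.
>
> Return $\mathbf p$.

*Proof of Theorem 4.1.* Let $\mathbf v^t$ be the vector of expected utilities after iteration $t$. Step 1 ensures $\mathbf v^0\ge(\gamma/n)\mathbf 1\ge(\varepsilon/n)\mathbf 1$. As $h\le1/2$, we have $(1-h)^T\ge\varepsilon/4$. Hence $\mathbf v^t\ge(1-h)^t\mathbf v^0\ge\xi\mathbf 1$ throughout.

Fix $t$, and write $\mathbf v:=\mathbf v^{t-1}$ and $\mathbf c:=\nabla g(\mathbf v)\ge\mathbf 0$. The step $\mathbf d:=\mathbf v^t-\mathbf v=h(\mathbf f(S^t)-\mathbf v)$ satisfies $\|\mathbf d\|_\infty\le h\Phi$. By the mean value theorem and (7),

$$g(\mathbf v+\mathbf d)\ge g(\mathbf v)+\mathbf c\cdot\mathbf d-L(\xi)\|\mathbf d\|_1\|\mathbf d\|_\infty\ge g(\mathbf v)+\mathbf c\cdot\mathbf d-h\delta.\tag{8}$$

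Put $\mathbf u:=\gamma\mathbf v^*$. Since $\mathbf v^*$ is an average of vectors $\mathbf f(S)$ with $S\in\mathcal S$, the oracle guarantees $\mathbf c\cdot\mathbf f(S^t)\ge\mathbf c\cdot\mathbf u$. A concave function lies below its tangent planes, so

$$g(\mathbf v^t)+h\delta\ge g(\mathbf v)+h\,\mathbf c\cdot(\mathbf u-\mathbf v)\ge g\big((1-h)\mathbf v+h\mathbf u\big).$$

This is (6). Lemma 2.2 and Claim 2.1 give $g(\mathbf v^T)\ge(1-\varepsilon/2)(\gamma-\varepsilon/2)\,\mathrm{opt}\ge(\gamma-\varepsilon)\,\mathrm{opt}$. □

**Remark 4.2.** The same lines analyze the continuous greedy update of BKV, which only adds mass. Scale the initial $\mathbf p$ by $\varepsilon/2$. Then perform $T=(1-\varepsilon/2)/h$ updates $\mathbf p\leftarrow\mathbf p+h\mathbb 1_{S^t}$, with $h$ decreased so that $T$ is an integer.

The vectors $\mathbf v^t=\sum_Sp_S\mathbf f(S)$ stay above $\xi\mathbf 1$, and (8) gives

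$$g(\mathbf v^t)+h\delta\ge g(\mathbf v+\gamma h\mathbf v^*)\ge g\big((1-\gamma h)\mathbf v+\gamma h\mathbf v^*\big).$$

Apply Lemma 2.2 with $\gamma h$, $\delta/\gamma$ and $\mathbf v^*$. Since $1-e^{-\gamma}-\varepsilon/2\le1-(1-\gamma h)^T\le\gamma$, we recover their factor $1-e^{-\gamma}-\varepsilon$.

## 5 Probabilistic Greedy for Setting 3

The feasible solutions are now the partitions $\mathbf S=(S_1,\dots,S_n)$ of $J=[M]$, and $\mathbf f(\mathbf S)=(f_i(S_i))_{i\in[n]}$. Each $f_i:2^J\to[0,\Phi]$ is monotone and submodular. Probability vectors $\mathbf x^1,\dots,\mathbf x^M$ on $[n]$ define a random partition, in which item $j$ goes to an agent drawn independently from $\mathbf x^j$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$, $\alpha\in\mathbb N$ and $\mu=\max\{n,M\}$. Suppose that the mixing oracle for $n$ vectors achieves any accuracy $\sigma>0$ with high probability in time $\mathrm{poly}(n,M,\sigma^{-1})$. Then Algorithm 3 runs in time $\mathrm{poly}(n,M,\varepsilon^{-1})$, and with probability at least $1-\mu^{-\alpha}$ it returns probability vectors satisfying*

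$$g(\mathbb E_{\mathbf S\sim\mathbf x^1,\dots,\mathbf x^M}[\mathbf f(\mathbf S)])\ge\Big(1-\frac1e-\varepsilon\Big)\cdot\mathrm{opt}.$$

Each agent $i$ collects *tickets*. A ticket $(j,q)$ yields item $j$ with probability $q$, independently of all other tickets. Let $R_i$ be the random set of items that the current tickets of agent $i$ yield. The sets of different agents may overlap. In each iteration the oracle divides a small budget among the agents, and each agent buys one ticket.

> **Algorithm 3: probabilistic greedy with prices**
>
> Let $\eta:=\varepsilon/5$, $\beta:=\eta^2/M$, $T:=\lceil\ln(3M)/(\eta\beta)\rceil$, $h:=(1-\eta)^3/T$, $\delta:=\eta/n$ and $\Delta:=h\eta/(2n)$. Start with no tickets and with weights $w_j=1$ for $j\in J$. Repeat $T$ times:
>
> 1. Set the prices $\pi_j:=(1-\eta)w_j/\|\mathbf w\|_1+\eta/M$.
> 2. Compute $\Delta$-underestimates $\bar v_i$ of $v_i:=\mathbb E[f_i(R_i)]$ and $\bar a_{ij}$ of $a_{ij}:=\mathbb E[f_i(R_i\cup j)-f_i(R_i)]$.
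> 3. Let $r_i:=\max_j\bar a_{ij}/\pi_j$, and let $j_i$ attain this maximum.
> 4. Let $\mathbf b$ be the oracle's answer, with accuracy $h\delta$, on the vectors $\mathbf m_i:=\bar{\mathbf v}+hr_i\mathbf e_i$. Give agent $i$ the ticket $(j_i,\ hb_i/\pi_{j_i})$.
> 5. Let $z_j:=\sum_{i:j_i=j}b_i/\pi_j$, and set $w_j\leftarrow w_j(1+\beta z_j)$.
>
> Let $x^j_i$ be the sum of the probabilities on agent $i$'s tickets for item $j$. Raise each $x^j_1$ until $\|\mathbf x^j\|_1=1$, and return $\mathbf x^1,\dots,\mathbf x^M$.

The prices sum to $1$, and $h\le\eta/M\le\pi_j$. In particular, every ticket has probability at most $1$. The bounds on time and failure probability again follow from the preliminaries.

*Proof of Theorem 5.1.*

**Progress per Iteration.** Put $\mathbf u:=(1-\eta)\mathbf v^*$, and take the random partition $(O_1,\dots,O_n)$ from Claim 2.1. Let $\mathbf v^t$ be the vector $(\mathbb E[f_i(R_i)])_i$ after iteration $t$. Fix $t$ and write $\mathbf v:=\mathbf v^{t-1}$. The new tickets give

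$$v^t_i=v_i+hb_i\,a_{ij_i}/\pi_{j_i}\ge\bar v_i+hb_ir_i,$$

that is, $\mathbf v^t\ge\sum_ib_i\mathbf m_i$.

As a witness, use the expected prices $y_i:=\mathbb E[\sum_{j\in O_i}\pi_j]$, which sum to $1$. Since $r_i\pi_j\ge a_{ij}-\Delta$ for every $j$, inequality (4) gives $y_ir_i\ge\mathbb E[f_i(O_i)]-v_i-M\Delta$. Together with $hM\le1$ and (5), this implies

$$\bar v_i+hy_ir_i\ge(1-h)v_i+h\,\mathbb E[f_i(O_i)]-2\Delta\ge(1-h)v_i+hu_i.$$

Thus $\sum_iy_i\mathbf m_i\ge(1-h)\mathbf v+h\mathbf u$, and (6) follows from the oracle's guarantee as in Section 3. By Lemma 2.2 and Claim 2.1,

$$g(\mathbf v^T)\ge\big(1-e^{-(1-\eta)^3}\big)(1-2\eta)\,\mathrm{opt}\ge(1-1/e)(1-5\eta)\,\mathrm{opt}.\tag{9}$$

The last step uses $1-e^{-s}\ge(1-1/e)s$ for $s\in[0,1]$.

**Feasibility.** In each iteration, $\sum_j\pi_jz_j=\sum_ib_i=1$. The two summands in the definition of $\pi_j$ therefore give

$$\sum_jw_jz_j\le\frac{\|\mathbf w\|_1}{1-\eta}\qquad\text{and}\qquad\beta z_j\le\eta.$$

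By the first bound, $\ln\|\mathbf w\|_1$ grows by at most $\beta/(1-\eta)$. By the second bound and $\ln(1+s)\ge s-s^2$, the value $\ln w_j$ grows by at least $(1-\eta)\beta z_j$.

Let $Z_j$ be the sum of $z_j$ over all iterations. At the end $w_j\le\|\mathbf w\|_1$, and $\ln M\le\eta\beta T$ by the choice of $T$. Hence

$$(1-\eta)\beta Z_j\le\ln M+\frac{\beta T}{1-\eta}\le\beta T\Big(\eta+\frac1{1-\eta}\Big)\le\frac{\beta T}{(1-\eta)^2}.$$

The probabilities on all tickets for item $j$ thus sum to $hZ_j\le1$, and the output is well defined.

Each ticket concerns a single item. So the final set $R_i$ contains the items independently, and it contains $j$ with probability at most $x^j_i$. In the output partition, agent $i$ also receives the items independently, and receives $j$ with probability $x^j_i$. Monotonicity of the $f_i$ gives $\mathbb E[\mathbf f(\mathbf S)]\ge\mathbf v^T$, and (9) completes the proof. □

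**Remark 5.2.** BKV sketch a different algorithm for this setting. After a vanishing initial perturbation, it fixes the distributions of the items greedily, one item at a time. As sketched, that rule does not achieve $1/2-\varepsilon$.

Take $n=M=3$, $g=\min$, $f_1(S)=|S\cap\{1\}|$ and $f_2(S)=f_3(S)=|S|$. Then $\mathrm{opt}=1$. The first greedy step must split item 1 almost evenly, so agent 1's final utility tends to $1/3$ as $\varepsilon\to0$. The statement of their Theorem 5.1 names no algorithm, and it follows from ours.

## 6 Conclusion

The three theorems of BKV follow from one recurrence. In the two settings that require sampling, underestimates and a benchmark with a small surplus replace all continuity arguments. Regularity of $g$ is used only in the Taylor estimate (8). We have not optimized the running times, and it would be interesting to reduce the number of samples needed in Settings 1 and 3.
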